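# Shortest Path under Uncertainty: An Elementary Proof of the Polylogarithmic Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian Canadian Traveler Problem, a traveler must cross a road network whose blockages are drawn from a known list of weighted scenarios. Lim, Hsu, and Lee proved that their algorithm HSPD has approximation ratio $O(\alpha\log^{2+\epsilon}|V|\log^2P)$, where $V$ is the node set, $P$ is the total integer weight of the scenarios, and $\alpha\ge1$ is a tuning parameter. Their proof takes six lemmas and a polymatroid Steiner tree algorithm that rests on metric tree embeddings. We replace the six lemmas by a simulation and an average. We replace the Steiner tree machinery by a greedy search over overlapping balls. The resulting proof uses no outside theorem, and it gives the bound with $\epsilon=0$.

## 1 INTRODUCTION

The Canadian Traveler Problem asks for a short route through a network in which a blocked road is discovered only on arrival at one of its ends [14]. In the Bayesian version (BCTP) of Lim, Hsu, and Lee [13], the blockages may be correlated. A detour can therefore be worthwhile purely for what it reveals about distant roads.

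The main theorem of [13], Theorem 2 there, says that *Hedged Shortest Path under Determinization* (HSPD) runs in polynomial time and comes within a polylogarithmic factor of the best adaptive policy. HSPD repeatedly guesses the state of each road by majority vote. In the guessed network it either heads for the destination or takes a walk that rules out half of the remaining probability.

This paper gives a simpler proof of that theorem, based on two ideas.

The first is to run one fixed optimal policy on the guessed network. The resulting walk is automatically a candidate for HSPD, and the optimal policy really follows it with conditional probability above one half. We need neither optimal policies for subproblems nor an induction over them. This part, Lemmas 1 and 2, replaces Lemmas 1–6 of [13]. A reader who accepts the exploration subroutine cited in [13] needs nothing more.

The second idea removes that citation. We cover the network recursively by overlapping balls, always choosing the fullest ball first. A short count shows that each level has at most $|V|^2$ clusters, so a greedy search can afford to try them all. This gives an exploration subroutine that needs no tree embedding theorem, height or degree reduction, linear program, or randomness.

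## 2 RELATED WORK

The closest work is [13], which contains the only earlier proof of the theorem that we know. HSPD is due to its authors. So is the plan of bounding the number of calls by halving and charging each call to a likely branch of an optimal policy. They construct that branch from the most likely observations and then show that it fits the guessed network. We instead answer the policy's questions by majority vote. This is a classical device in learning with queries [12], and Gupta, Nagarajan, and Ravi [10] used it for adaptive routing.

For exploration, [13] relies on the algorithm of Calinescu and Zelikovsky [5]. That algorithm extends the recursive greedy method of Chekuri, Even, and Kortsarz [6], which works on trees of reduced height and degree. It reaches general graphs through tree embeddings [9]. Recent work obtains better ratios for group Steiner tree and related covering problems, by considerably longer arguments [4, 8, 11]. Our aim is a short proof, and we do not claim the best available ratio.

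The ingredients of our subroutine also have precedents. The search and its coverage inequality are the recursive greedy method of Chekuri and Pál [7], which takes quasi-polynomial time in its original form. Our clusters form a multi-embedding in the sense of Bartal and Mendel [3], who applied such embeddings to group Steiner tree. Bartal [2] obtained optimal bounds for them. Choosing the fullest ball is familiar from metric Ramsey constructions [1], and ball sizes also control the search spaces in [8, 11]. Our contribution is a form of these ideas that can be proved from scratch in a few paragraphs.

## 3 BAYESIAN CANADIAN TRAVELER PROBLEM

An instance consists of a graph $G=(V,E)$ with edge lengths, a start $s$, a destination $t$, and an explicit list $\mathcal H$ of *hypotheses*. Each hypothesis declares every edge passable or blocked, and leaves $t$ reachable from $s$. Hypothesis $h$ has an integer weight $p(h)$ and is the true one with probability $p(h)/P$, where $P=\sum_h p(h)$. We discard hypotheses of weight zero, and write $p(H)$ for the total weight of $H\subseteq\mathcal H$.

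Roads are two-way. The graph is called directed in [13], but that paper assumes metric lengths, has the traveler retrace roads at the same cost, and invokes a guarantee for undirected graphs. We only make this assumption explicit. Lengths are nonnegative rationals, which we scale to integers. A walk may repeat nodes, and $W(\sigma)$ denotes the length of a walk $\sigma$.

At each node the traveler sees the states of the incident edges. A *policy* $\pi$ is a finite decision tree that chooses the next edge from the observations so far. Under every hypothesis it must lead from $s$ to $t$ along passable edges. Its cost $C(\pi)$ is the expected distance traveled. We fix an optimal policy $\pi^*$ and let $c(h)$ be the distance it travels under $h$, so that $C(\pi^*)=\mathrm E[c(h)]$.

Throughout,
$$k=\lceil\log_2|V|\rceil,\qquad \ell=\lfloor\log_2P\rfloor+1 .$$
Logarithms in asymptotic bounds are taken to be at least 1.

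## 4 HEDGED SHORTEST PATH UNDER DETERMINIZATION

### 4.1 The Algorithm

Each call of HSPD starts at $s$ with the set $H$ of hypotheses consistent with all observations so far. The *determinized graph* $\hat G$ keeps an edge if the hypotheses in $H$ that declare it passable have weight at least $p(H)/2$.

A set of nodes $A$ *exposes* a hypothesis $h\in H$ if $h$ and $\hat G$ disagree on some edge incident to $A$. Let $f(A)$ be the total weight of the hypotheses exposed by $A$. Then
$$f(Q\mid A)=f(Q\cup A)-f(A)$$
is the weight exposed by $Q$ but not by $A$. In this notation a walk stands for its set of nodes.

An *exploration walk* is a walk $\sigma$ from $s$ in $\hat G$ with $f(\sigma)\ge p(H)/2$. This is the condition $\varphi\le0.5$ of [13]. HSPD obtains such a walk from a subroutine ORIENTEER. For $\beta\ge1$, we call the subroutine a *$\beta$-approximation* if, whenever an exploration walk exists, it returns one at most $\beta$ times as long as the shortest. A walk that does not exist is given infinite length.

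**Algorithm 1** HSPD [13], with parameter $\alpha\ge1$

```
procedure HSPD(H)
    form Ĝ and f from H
    τ* ← a shortest s–t path in Ĝ
    τφ ← ORIENTEER(Ĝ, f)
    τ  ← τ* if W(τ*) ≤ α·W(τφ), and τφ otherwise
    follow τ until it ends or an observation disagrees with Ĝ
    if the traveler is not at t then
        retrace the steps to s
        HSPD({h ∈ H : h agrees with the observations})
```

The comparison with $\hat G$ is made at every node, including $s$. Hence the traveler only uses passable edges.

### 4.2 Finding an Exploration Walk

We now describe our implementation of ORIENTEER. Distances are measured in $\hat G$, and $B(v,r)$ is the set of nodes within distance $r$ of $v$. Given a budget $L\ge0$, put $r_i=2^{i-k}L$ for $0\le i\le k$.

We build a tree of *clusters*. Each cluster is a set of nodes with a center and a level. The root is $B(s,L)$, with center $s$ and level $k$. Every cluster of level $i\ge1$ gets its children from CARVE below. That procedure records a ball but deletes only the ball of half the radius, so the children may overlap. By construction, a cluster of level $i$ contains its center and lies within distance $2r_i$ of it, and each child is contained in its parent.

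**Algorithm 2** Exploration (ties are broken by a fixed rule)

```
procedure CARVE(U)                          // U has level i ≥ 1
    R ← U
    while R ≠ ∅ do
        choose v ∈ R maximizing |R ∩ B(v, r_{i−1})|
        make R ∩ B(v, r_i) a child of U, with center v and level i−1
        R ← R \ B(v, r_{i−1})

procedure SEARCH(U, A)                      // returns a superset of A
    if U has level 0 then return A ∪ U
    repeat twice
        compute SEARCH(U′, A) for every child U′ of U
        A ← the result with the largest value of f
    return A

procedure ORIENTEER(Ĝ, f)
    if f(component of s in Ĝ) < p(H)/2 then return "none"
    for L = 0, 1, 2, 4, 8, … do
        build the clusters for L, and set A ← {s}
        repeat (k+1)ℓ times:  A ← SEARCH(root, A)
        if f(A) ≥ p(H)/2 then
            connect the nodes added by each search to s as in Lemma 4(b)
            return a depth-first tour from s of a spanning tree of the union
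```

## 5 ANALYSIS

We first bound the cost of HSPD for an arbitrary exploration subroutine. We then analyze the subroutine of Section 4.2 and combine the two bounds.

### 5.1 The Cost of HSPD

The optimal policy for the original instance supplies a candidate walk in every call.

**Lemma 1.** *In a call with hypothesis set $H$, there is a walk $\sigma$ from $s$ in $\hat G$ that ends at $t$ or is an exploration walk, and that satisfies*
$$W(\sigma)\le2\,\mathrm E[c(h)\mid h\in H].$$

*Proof.* Run $\pi^*$ from its root and answer its observations according to $\hat G$. Stop as soon as the walk $\sigma$ traced so far ends at $t$ or is an exploration walk.

Suppose we have not yet stopped. The hypotheses of $H$ not exposed by $\sigma$ then form a set $K$ with $p(K)>p(H)/2$. Every $h\in K$ produces exactly the answers given so far. So $\pi^*$ has a next move, along an edge that was reported passable and hence lies in $\hat G$. Under every $h\in K$, the route of $\pi^*$ begins with $\sigma$ followed by this move.

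The policy is finite, so the simulation stops. If it made no move, then $W(\sigma)=0$. Otherwise $c(h)\ge W(\sigma)$ for every $h$ in the set $K$ of the last move, and $K$ carries more than half the weight of $H$. □

In particular, HSPD always has a walk to follow. Averaging Lemma 1 bounds its total cost.

**Lemma 2.** *If ORIENTEER is a $\beta$-approximation, then HSPD reaches $t$ within $\ell$ calls, and its policy $\pi$ satisfies $C(\pi)\le4\alpha\beta\ell\,C(\pi^*)$.*

*Proof.* A call that does not reach $t$ ends in one of two ways. If an edge disagrees with $\hat G$, the observed state of that edge has weight at most $p(H)/2$ in $H$. If an exploration walk is completed without disagreement, all hypotheses that it exposes are eliminated. Either way, at most half of $p(H)$ survives. The weight starts at $P$ and never drops below 1, so there are at most $\ell$ calls.

Condition on a history that leads to a $j$-th call, with hypothesis set $H$. The true hypothesis is then distributed as the prior conditioned on $H$. By Lemma 1 and $\alpha,\beta\ge1$, the distance traveled in this call, including the return, is at most
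$$2W(\tau)\le2\min\{W(\tau^*),\alpha W(\tau_\varphi)\}\le2\alpha\beta\,W(\sigma)\le4\alpha\beta\,\mathrm E[c(h)\mid\text{history}].$$
Average over histories, counting a call that is never made as costing zero. The $j$-th call has expected cost at most $4\alpha\beta\,C(\pi^*)$. Now sum over $j\le\ell$. □

**Remark.** This already proves the theorem of [13] from the same outside result that is used there. Fix $\epsilon>0$, and let $g$ be an integer-valued monotone submodular function on the nodes of a connected undirected graph, with $g(\emptyset)=0$. The algorithm of [5] finds in polynomial time a rooted tree on which $g$ attains its maximum $g_{\max}$, with length within a factor $O(\log^{2+\epsilon}|V|\log g_{\max})$ of the shortest such tree. Apply it to $g=\min\{f,\lceil p(H)/2\rceil\}$ on the component of $s$, and tour the tree. This gives $\beta=O(\log^{2+\epsilon}|V|\log P)$ in Lemma 2. For a randomized implementation, the display above holds in expectation, which suffices. Nothing below uses this remark.

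### 5.2 The Cost of Exploration

Every set of small diameter fits inside a cluster, and yet there are few clusters.

**Lemma 3.** *(a) If $U$ has level $i\ge1$, every nonempty $Q\subseteq U$ of diameter at most $r_{i-1}$ lies in a child of $U$. (b) Each level of the cluster tree has at most $|V|^2$ clusters.*

*Proof.* (a) Consider the first step of CARVE that deletes a node of $Q$, and let $v$ be the center chosen in that step. Before the deletion $Q\subseteq R$, and all of $Q$ is within distance $2r_{i-1}=r_i$ of $v$. So the child made in this step contains $Q$.

(b) For a cluster $U$ of level $i$, let
$$m(U)=\max_{u\in U}|U\cap B(u,r_i)|.$$
Let $U'=R\cap B(v,r_i)$ be a child of $U$. Then $|U'|\le m(U)$. Also $m(U')\le|R\cap B(v,r_{i-1})|$, because $U'\subseteq R$ and $v$ was chosen to maximize this count. The count is the number of nodes deleted in that step, so $\sum_{U'}m(U')\le|U|$. Therefore
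$$\sum_{U'\text{ child of }U}|U'|\,m(U')\le m(U)\,|U|.$$
Thus the sum of $|U|\,m(U)$ over a level never increases as we descend. It is at most $|V|^2$ at the root, and every cluster contributes at least 1. □

Next, SEARCH gains a fixed fraction of what any short walk would gain, and the nodes it adds are cheap to connect.

**Lemma 4.** *Let $U$ be a cluster of level $i$, and let $A'=\mathrm{SEARCH}(U,A)$.*

*(a) Every walk $Q$ in $\hat G$ with nodes in $U$ and length at most $r_i$ satisfies*
$$f(Q\mid A)\le(i+1)\bigl(f(A')-f(A)\bigr).$$

*(b) If $U$ is the root, the search yields a connected subgraph of $\hat G$ that contains $s$ and $A'\setminus A$ and has total length at most $(4k+2)L$.*

*Proof.* (a) We use induction on $i$. For $i=0$ we have $Q\cup A\subseteq A'$, and the claim follows.

For $i\ge1$, let $A=A_0\subseteq A_1\subseteq A_2=A'$ be the successive values of the set in SEARCH. Let $Q_1$ be the longest prefix and $Q_2$ the longest suffix of $Q$ of length at most $r_{i-1}=r_i/2$. Together they contain every node of $Q$. By Lemma 3(a), each lies in a child of $U$. SEARCH tries all children and keeps the best result, so induction gives
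$$f(Q_j\mid A_{j-1})\le i\,\bigl(f(A_j)-f(A_{j-1})\bigr),\qquad j=1,2.$$
Consider a hypothesis exposed by $Q$ but not by $A$. If $A'$ exposes it, it is counted in $f(A')-f(A)$. Otherwise it is counted in $f(Q_1\mid A_0)$ or in $f(Q_2\mid A_1)$. Hence
$$f(Q\mid A)\le f(A')-f(A)+f(Q_1\mid A_0)+f(Q_2\mid A_1)\le(i+1)\bigl(f(A')-f(A)\bigr).$$

(b) Starting from the root call, follow the two recursive calls whose results were kept. This gives a binary tree with $2^{k-j}$ calls at level $j$, and $A'$ is the union of $A$ with the clusters at its leaves.

For each call at level $j\ge1$, join the center of its cluster to the centers of its two kept children by shortest paths. Each path has length at most $2r_j$, so each of the $k$ levels costs at most $2^{k-j}\cdot2\cdot2r_j=4L$. Then join each node of $A'\setminus A$ to the center of one leaf cluster that contains it. This costs at most $|V|\cdot2r_0\le2L$. □

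Repeating the search closes the remaining gap geometrically, which gives the theorem.

**Theorem 1.** *For every BCTP instance with integer prior weights summing to $P$, and every $\alpha\ge1$, HSPD with the subroutine of Algorithm 2 computes in deterministic polynomial time a policy $\pi$ with*
$$C(\pi)\le64\,\alpha\,(k+1)^2\ell^2\,C(\pi^*)=O\bigl(\alpha\log^2|V|\,\log P\,(\log P+1)\bigr)\,C(\pi^*).$$

*Proof.* An exploration walk exists exactly when the component of $s$ exposes weight at least $p(H)/2$, so ORIENTEER answers "none" correctly. Otherwise let $Q$ be a shortest exploration walk, and let $D$ be its length, an integer.

Suppose $L\ge D$. Then $Q$ lies in the root cluster and has length at most $r_k$. The gap $\Delta=f(Q)-f(A)$ is at most $f(Q\mid A)$. By Lemma 4(a), the gap after one search is therefore at most $\bigl(1-\frac1{k+1}\bigr)\Delta$. After $(k+1)\ell$ searches it is at most $Pe^{-\ell}<1$. The gap is an integer, so $f(A)\ge f(Q)\ge p(H)/2$.

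Thus ORIENTEER stops at some $L\le2D$. The tour it returns visits all of $A$, so it is an exploration walk. By Lemma 4(b), its length is at most
$$2\cdot(k+1)\ell\cdot(4k+2)L\le16(k+1)^2\ell\,D.$$
Lemma 2 with $\beta=16(k+1)^2\ell$ gives the bound on $C(\pi)$.

It remains to check the running time. Since $D$ is at most twice the total edge length, the number of budgets tried is polynomial in the input size. For each budget there are at most $(k+1)|V|^2$ clusters, by Lemma 3(b). One search from the root visits each cluster of level $i$ exactly $2^{k-i}\le2|V|$ times. So each call of HSPD takes polynomial time. Running HSPD under every hypothesis produces the whole policy tree with at most $|\mathcal H|\,\ell$ calls. □

Theorem 1 implies the bound of Theorem 2 of [13] for every $\epsilon>0$. The factor printed there as $\log|V|^{2+\epsilon}$ is the factor $(\log|V|)^{2+\epsilon}$ of [5].

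## 6 CONCLUSION

The guarantee for HSPD follows from two elementary facts. An optimal policy, when run on the determinized graph, traces a walk that HSPD could have chosen, and it pays for that walk with conditional probability above one half. Carving out the fullest ball first keeps the search for a comparable walk polynomial. The first fact does not depend on how exploration is implemented, so any better exploration algorithm improves the guarantee directly through Lemma 2.
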